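# S-SOS on the Sherrington–Kirkpatrick Model: A cosh Law for High-Dimensional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic sum-of-squares (S-SOS) hierarchy bounds the expected optimum of a random polynomial by a semidefinite program that sees the noise only through its moments. Its convergence theory keeps the number of noise variables fixed. We ask what the hierarchy computes when that number is large, and answer the question for the Sherrington–Kirkpatrick model on $n$ spins. With a basis of degree $s$ in the couplings and any positive degree in the spins, the certified bound is
$$(1+o(1))\,2\cosh\frac{\ln n}{2s}$$
throughout the range $1\ll s\ll n$. Thus a bounded answer requires logarithmic degree, and the hierarchy then stays at the spectral value $2$ until the degree is linear. The upper end of this range is sharp: at total degree $s\gg n$ the bound tends to the true value $1.526\ldots$.

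## 1 Introduction

When the coefficients of an optimization problem are random, the usual way to estimate its expected optimum is to sample instances and solve each one. An alternative is to treat the random coefficients as further variables and certify all instances at once.

Given a polynomial $f(x,\omega)$ and noise $\omega\sim\nu$ on $\mathbb R^d$, one looks for a polynomial $c(\omega)$ such that $f-c$ is a sum of squares (SOS) in $(x,\omega)$. Then $\int c\,d\nu$ is a lower bound on $p^*=\int\min_x f\,d\nu$. The best such bound $p^*_{2s}$, using squares of polynomials of degree at most $s$, is the value of a semidefinite program (SDP). This is Lasserre's joint+marginal hierarchy [2], developed under the name S-SOS by Zhu, Oster and Khoo [1]. The same device has recently been used for disordered quantum systems [5].

The rate $\ln s/s$ given in [1] has a constant that depends on $d$, and the discussion there anticipates an easy extension to $d\gg1$. But level $s$ uses only the moments of $\nu$ up to order $2s$, and in high dimension these may say little about an extreme value. *How much is lost by treating high-dimensional noise as variables?* We determine the loss for the Sherrington–Kirkpatrick (SK) model, in which every coefficient of a quadratic form is a noise variable. Related work is discussed in Appendix A.2.

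**Contributions and outline.** Our main contribution is an asymptotic formula for the value of S-SOS at every growing sublinear level. Its harder half is a limitation of the hierarchy, which holds even if the degree in $x$ is unrestricted.

Section 2 formulates the problem, states the formula (Theorem 2.2), and shows that it cannot extend past linear degree (Theorem 2.3). Section 3 applies these results to the standard and cluster bases and to the spherical model. Complete proofs are in Appendix A.3.

## 2 S-SOS for the Sherrington–Kirkpatrick model

### 2.1 Notation

Let $\omega=(\omega_{ij})_{i\le j}$ have the standard Gaussian law $\nu$ on $\mathbb R^d$, where $d=n(n+1)/2$. Define the symmetric matrix $G$ by $G_{ij}=\omega_{ij}/\sqrt n$ for $i<j$ and $G_{ii}=\sqrt{2/n}\,\omega_{ii}$. For $x\in\{\pm1\}^n$ put
$$H_x=\frac{x^TGx}{n},\qquad f(x,\omega)=-H_x .$$
We write $\mathbb E$ for expectation under $\nu$ and $\mathbb E_x$ for the uniform average over $x$. Let $\mathcal P_s$ be the space of real polynomials in $\omega$ of degree at most $s$.

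It is convenient to reverse signs. The true value $V_n^*=-p^*=\mathbb E\max_xH_x$ converges to a constant $1.526\ldots$ given by the Parisi formula [6, 7]. The spectral bound $\mathbb E\lambda_{\max}(G)$ converges to $2$.

### 2.2 Formulation of the hierarchy

#### 2.2.1 Primal: a polynomial bound on the ground state

As in the appendix of [1], we track the degrees in $x$ and $\omega$ separately. With $u=-c$, define
$$V_n(s_x,s)=\inf\Big\{\mathbb Eu:\ u(\omega)-H_x=\sum_k g_k(x,\omega)^2,\ \deg_xg_k\le s_x,\ \deg_\omega g_k\le s\Big\}.\tag{1}$$
The identity is required on $\{\pm1\}^n\times\mathbb R^d$. The value is at least $V_n^*$ and is nonincreasing in both degrees. Taking $s_x=n$ allows arbitrary dependence on $x$.

#### 2.2.2 Dual: a planted functional

To bound (1) from below, it is enough to match the moments of $\nu$ in a one-sided sense.

**Proposition 2.1.** *Let $\xi\ge0$ and let $L_x$, for $x\in\{\pm1\}^n$, be linear functionals on $\mathcal P_{2s}$ with $L_x(\operatorname{tr}G)=0$. Suppose that for all $q\in\mathcal P_s$,*
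$$L_x(q^2)\ge0,\qquad \mathbb E_xL_x(q^2)\le(1+\xi)\,\mathbb Eq^2 .\tag{2}$$
*Then $V_n(s_x,s)\ge(1+\xi)^{-1}\mathbb E_xL_x(H_x)$ for every $s_x$.*

*Proof.* Let $u$ be feasible. Each $u-H_x$ is a sum of squares from $\mathcal P_s$, and so is their average $u-\operatorname{tr}G/n$. Hence
$$\mathbb E_xL_x(H_x)\le\mathbb E_xL_x(u)=\mathbb E_xL_x(u-\operatorname{tr}G/n)\le(1+\xi)\,\mathbb Eu.\qquad\square$$

### 2.3 Value of the hierarchy

#### 2.3.1 The cosh law at sublinear degree

**Theorem 2.2 (Asymptotic value of S-SOS).** *For each $\delta\in(0,1)$ there are $\gamma_\delta>0$ and $n_\delta$ such that the following hold for every $s_x\ge1$.*

*(a) If $1\le s\le\gamma_\delta n$, then*
$$V_n(s_x,s)\ge(1-\delta)\,2\cosh\frac{\ln(\gamma_\delta n/s)}{2s}.$$

*(b) If $n\ge n_\delta$ and $1\le s\le\ln^2n$, then*
$$V_n(s_x,s)\le(1+\delta)\Big(1+\frac4s\Big)\,2\cosh\frac{\ln n}{2s}.$$

*Consequently $V_n(s_x,s)=\Theta(n^{1/(2s)})$ for fixed $s$, and*
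$$\boxed{V_n(s_x,s)=(1+o(1))\,2\cosh\frac{\ln n}{2s}\qquad\text{if } s\to\infty\text{ and } s/n\to0.}$$

*Proof outline.* Part (b) uses the trace of a squared Chebyshev polynomial of $G$ (Appendix A.3.4).

For part (a), we plant $x$ as an approximate eigenvector with Rayleigh quotient $\tau$. Planting changes the traces of powers of $G$, which a polynomial can detect. We cancel this change with the differential operator $\det(I-\tau A+\theta A^2)^{1/2}$. Here $A$ is the matrix of derivatives in the couplings and $\theta$ is slightly less than $1$.

If $\tau\approx\Lambda+\Lambda^{-1}$, the terms of order $l$ in this correction grow like $\Lambda^l$. Both conditions in (2) turn out to hold when $\Lambda^{2s}s/n$ is small (Appendices A.3.1–A.3.3). This allows $\Lambda\approx n^{1/(2s)}$.

The boxed formula follows from (a), (b) and $\cosh(a-b)\ge e^{-|b|}\cosh a$. For $s>\ln^2n$, its upper bound follows by monotonicity. $\square$

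#### 2.3.2 Convergence at linear degree

**Theorem 2.3 (Recovery of the Parisi value).** *For each $\delta>0$ there is an integer $K$ such that $V_n(n,Kn)\le V_n^*+\delta$ for all large $n$.*

*Proof outline.* We smooth the indicator of the event that no configuration has atypically large energy, and truncate its Hermite expansion. Weighting by the square of this polynomial makes a union bound over all configurations asymptotically tight. See Appendix A.3.5. $\square$

## 3 Applications

### 3.1 Standard and cluster bases

For the basis of total degree $s\ge2$ in $(x,\omega)$, inclusion of bases gives
$$V_n(n,s)\le-p^*_{2s}\le V_n(1,s-1).$$
For $s>n$ it also gives $-p^*_{2s}\le V_n(n,s-n)$. The two theorems therefore yield the following regimes.

| Level | Behavior of $-p^*_{2s}$ as $n\to\infty$ |
|---|---|
| fixed $s\ge2$ | $\Omega(n^{1/(2s)})$ and $O(n^{1/(2s-2)})$ |
| $s/\ln n\to\alpha\in(0,\infty)$ | tends to $2\cosh\frac1{2\alpha}$ |
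| $\ln n\ll s\ll n$ | tends to $2$ |
| $s\gg n$ | tends to $1.526\ldots$ |

At level $s=2$, which [1] uses for sensor networks, the bound is too large by a factor of order at least $n^{1/4}$. A bounded ratio needs $s=\Omega(\ln n)$. Improving on $2$ by a fixed amount needs $s=\Omega(n)$, and hence a Gram matrix of side $\exp(\Omega(n\ln n))$ before symmetry reduction.

The cluster basis of [1] with body order $b$ and individual degree $t$ has total degree at most $bt$. Theorem 2.2(a) applies to it, and to every sparsification of it, with $s=bt$.

### 3.2 The spherical model

Replace the cube in (1) by the sphere $|x|^2=n$. Each instance is now an eigenvalue problem, which the first ordinary SOS relaxation solves exactly.

**Corollary 3.1.** *For the spherical model, if $s_x\ge1$ and $n,s\to\infty$, the S-SOS value is $(1+o(1))\,2\cosh\frac{\ln n}{2s}$.*

*Proof.* The certificate for Theorem 2.2(b) uses only $|x|^2=n$, which gives the upper bound. A certificate on the sphere restricts to the cube, so part (a) gives the lower bound for $s\le\ln^2n$. For larger $s$, use $\mathbb E\lambda_{\max}(G)\to2$. $\square$

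In this example the entire loss comes from treating the noise as variables.

## 4 Discussion

On the SK model, the degree in the noise determines the asymptotic value of S-SOS at every growing sublinear level. Raising the degree in the spins from $1$ to $n$ changes nothing to leading order. By comparison, one eigenvalue computation on one sample gives the bound $2+o(1)$ with high probability. S-SOS gives a deterministic bound, but needs superlogarithmic degree to match this value.

We have not determined the leading constant at fixed $s$, or how the value falls from $2$ to the Parisi value when $s$ is proportional to $n$. Theorem 2.2(a) concerns certificates that depend polynomially on the noise. It does not imply a linear-degree lower bound for ordinary SOS applied separately to each instance.

## A Appendix

### A.1 Notation

**Hermite basis.** Let $h_\beta$ be the orthonormal Hermite basis of $L^2(\nu)$. We regard $\beta$ as a multigraph on $[n]$. Let $N_i$ be the diagonal operator that multiplies $h_\beta$ by the degree of vertex $i$, with loops counted twice. On $\mathcal P_s$ we have $\sum_iN_i\le2s$.

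With $\partial_{ij}=\partial/\partial\omega_{ij}$, define a symmetric matrix of commuting operators by
$$A_{ij}=n^{-1/2}\partial_{ij}\quad(i<j),\qquad A_{ii}=\sqrt{2/n}\,\partial_{ii}.$$
Each $A_{ij}$ removes one copy of the edge $ij$ and has a nonnegative matrix in the Hermite basis. Moreover,
$$\sum_jA_{ij}^*A_{ij}=\frac{N_i}n,\qquad A_{ij}A_{kl}^*-A_{kl}^*A_{ij}=\frac{\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}n.\tag{3}$$
Formal power series in the entries of $A$ act on polynomials as finite sums. Traces and determinants always refer to the $n\times n$ matrix indices.

**Products.** By the Leibniz rule, applying $A$ to a product $qr$ corresponds to applying $A_L+A_R$ to $q\otimes r$. Here $A_L$ and $A_R$ act on the left and right factors. Powers of $A_L+A_R$ expand into words in these two letters. A *run* is a maximal block of equal letters.

We give $\mathcal P_s\otimes\mathcal P_s$ the trace norm
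$$\|\Xi\|_1=\inf\Big\{\sum_k\|q_k\|\|r_k\|:\ \Xi=\sum_k q_k\otimes r_k\Big\},$$
and write $\mathbb E[q\otimes r]=\langle q,r\rangle$. Thus $|\mathbb E\Xi|\le\|\Xi\|_1$.

For a family $X=(X_m)$ of operators on $\mathcal P_s$, put
$$\|X\|_{\rm col}^2=\sup_{\|q\|=1}\sum_m\|X_mq\|^2.$$
A matrix of operators is treated as the family of its entries. Directly from the definitions and Cauchy–Schwarz,
$$\|(X_mY_{m'})_{m,m'}\|_{\rm col}\le\|X\|_{\rm col}\|Y\|_{\rm col},\qquad\Big\|\sum_mX_m\otimes Y_m\Big\|\le\|X\|_{\rm col}\|Y\|_{\rm col}.\tag{4}$$
The last norm on the left is the operator norm for $\|\cdot\|_1$. We use the same definitions for other Gaussian measures.

### A.2 Related work

#### A.2.1 Convergence of SOS and S-SOS

Qualitative convergence of the parametric hierarchy is due to Lasserre [2]. The rate in [1] adapts the kernel argument of [3]. Optimal rates for ordinary SOS hierarchies are announced in [4]. These results address a fixed problem as the degree grows. To our knowledge, the value of S-SOS has not previously been determined in a limit where both the level and the noise dimension grow.

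#### A.2.2 Certification for the SK model

Ordinary SOS cannot improve on $2$ at degree two [8], degree four [9, 10], or degree $n^{c}$ for a small $c>0$ [11]. Specializing $\omega$ in (1) transfers these bounds to S-SOS with correspondingly small $s_x$. They cannot give a limit above $2$, and they do not apply when $s_x=n$.

Bandeira, Kunisky and Wein [12] give low-degree evidence that improving on $2$ takes nearly exponential time. We borrow their idea of planting a Boolean vector without disturbing the spectrum. Low-degree arguments, including the refutation bounds of [13], control planted expectations by the $L^2(\nu)$ norm of a polynomial. S-SOS pays only the mean of a nonnegative polynomial, which can be smaller by a factor exponential in its degree. This is why we need the stronger comparison (2).

Building dual solutions from planted models is the idea of pseudo-calibration [14]. Gram matrices under planted laws are also compared with the identity in [15].

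#### A.2.3 Tools

The leading role of cycles in the SK partition function goes back to [16]. Writing a Gaussian matrix as $A+A^*$ is a finite-dimensional counterpart of Voiculescu's Fock-space picture [17]. Chebyshev traces are a standard tool at the spectral edge [18], and trace bounds under limited independence appear in [19].

The proof of Theorem 2.3 adapts the Bazzi–Razborov device of multiplying an $L^2$ approximation by low-degree tests [20, 21]. General one-sided approximations with degree polynomial in the intrinsic dimension are given in [22].

### A.3 Proofs

#### A.3.1 The planted functional

Fix $\rho\in(0,1)$. In Appendices A.3.1–A.3.3, $C$ denotes constants depending only on $\rho$, and $\eta\in(0,1)$ is sufficiently small in terms of $\rho$. Assume that $\epsilon:=\sqrt{2s/n}\le\eta$, and set
$$\Lambda=(\eta/\epsilon)^{1/s}\ge1,\qquad\tau=\rho^4(\Lambda+\Lambda^{-1}),\qquad\theta=\rho^8 .$$
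Then
$$\Lambda^l\epsilon\le\eta\qquad(0\le l\le s).\tag{5}$$
Let
$$Q(z)=1-\tau z+\theta z^2=(1-\rho^4\Lambda z)(1-\rho^4z/\Lambda),\qquad\mathbb D=\{|z|\le(\rho^3\Lambda)^{-1}\}.$$
On $\mathbb D$ we have $|Q|\ge(1-\rho)^2$ and $|\log Q|\le C$.

For $x\in\{\pm1\}^n$ define
$$\mathbb E_{\nu_x}p=\mathbb E\Big[\exp\Big(\frac\tau2x^TAx-\frac\theta2x^TA^2x+\frac\theta{4n}(x^TAx)^2\Big)p\Big].\tag{6}$$
This is expectation under a nondegenerate Gaussian measure $\nu_x$. To see this, note that orthogonal conjugation of $G$ preserves $\nu$ and conjugates $A$ in the same way. We may therefore rotate $x$ to $\sqrt n\,e_1$. The exponent becomes
$$\tau\sqrt{n/2}\,\partial_{11}-\frac\theta2\sum_{j\ge1}\partial_{1j}^2 .$$
This shifts $G_{11}=H_x$ by $\tau$ and changes the variance of each $\omega_{1j}$ to $1-\theta$.

Our functional is
$$L_x(p)=\mathbb E_{\nu_x}\big[\det Q(A)^{1/2}\,p\big],\qquad\det Q(A)^{1/2}=\exp\big(\tfrac12\operatorname{tr}\log Q(A)\big).$$
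On affine polynomials, the determinant factor acts as $1-\frac\tau2\operatorname{tr}A$. Since $(\operatorname{tr}A)H_x=2/n$ and $(\operatorname{tr}A)\operatorname{tr}G=2$,
$$L_x(H_x)=\tau(1-1/n),\qquad L_x(\operatorname{tr}G)=0.\tag{7}$$

#### A.3.2 Positivity

**Lemma A.1 (Runs).** *(i) For the inner product of $\nu$, the matrix $A$ has norm at most $1+\epsilon\le\rho^{-1}$ on $(\mathcal P_s)^n$, and $\|A^l\|_{\rm col}\le\epsilon\rho^{-l}$ for $l\ge1$.*

*(ii) For the inner product of either $\nu$ or $\nu_x$, we have $\|A^l\|_{\rm col}\le C\eta(\rho\Lambda)^{-l}$ for $l\ge1$.*

*Proof.* (i) The range of $A$ lies in $(\mathcal P_{s-1})^n$, so it suffices to bound the adjoint there. For $q$ in this space, (3) and Cauchy–Schwarz give
$$\|A^*q\|^2=\frac{n+1}n\|q\|^2+\sum_{i,j,k}\langle A_{kj}q_i,A_{ki}q_j\rangle\le\frac{n+1+2(s-1)}n\|q\|^2.$$
Thus $\|A\|\le1+\epsilon$. Also $\|A\|_{\rm col}\le\epsilon$ by (3). Each column of $A^l$ is $A^{l-1}$ applied to a column of $A$, which proves the second bound.

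(ii) Rotate $x$ to $\sqrt n\,e_1$, which does not change $\|A^l\|_{\rm col}$. Let $\kappa=(1-\theta)^{-1/2}$ and $D=\operatorname{diag}(\kappa,1,\dots,1)$. In the Hermite basis of $\nu_x$, the matrix of $A$ is nonnegative and entrywise at most $DA^0D$. Here $A^0$ denotes its matrix in the Hermite basis of $\nu$.

The first column of $A^0$ has norm at most $\epsilon$, so
$$\|A^0D^2\|\le1+\epsilon+(\kappa^2-1)\epsilon\le\rho^{-1}.$$
Since $(DA^0D)^l=D(A^0D^2)^{l-1}A^0D$, we get $\|A^l\|_{\rm col}\le\kappa^2\epsilon\rho^{-l}$. By (i), this holds for $\nu$ as well. For $l\le s$ apply (5). For $l>s$ the entries of $A^l$ vanish on $\mathcal P_s$. $\square$

**Lemma A.2 (Traces).** *Let $F$ be analytic near $\mathbb D$, with real coefficients, $F(0)=0$, and $|F|\le B$ on $\mathbb D$. For the inner product of either $\nu$ or $\nu_x$,*
$$\|\operatorname{tr}F(A)\|\le CB\sqrt n\,\eta,\qquad\|\operatorname{tr}F(A_L+A_R)-\operatorname{tr}F(A_L)-\operatorname{tr}F(A_R)\|\le CB\eta .$$
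*The first norm is on $\mathcal P_s$ and the second on $\mathcal P_s\otimes\mathcal P_s$.*

*Proof.* By Cauchy's estimate, the $l$th coefficient of $F$ has modulus at most $B(\rho^3\Lambda)^l$. The first bound follows from $\|\operatorname{tr}A^l\|\le\sqrt n\,\|A^l\|_{\rm col}$ and Lemma A.1(ii).

The second expression is a sum of traces of words containing both letters. At most $2\binom lk$ words of length $l$ have $k\ge2$ runs when read cyclically. In the trace of such a word, each index between consecutive runs occurs once in a left factor and once in a right factor. By (4) and Lemma A.1(ii), this trace has norm at most $(C\eta)^k(\rho\Lambda)^{-l}$. The total is at most
$$2B\sum_{l\ge1}\rho^{2l}\big((1+C\eta)^l-1\big)\le CB\eta.\qquad\square$$

**Lemma A.3.** *$L_x(q^2)\ge0$ for all $q\in\mathcal P_s$.*

*Proof.* Take $F=\frac12\log Q$, and let $M$ be the second operator in Lemma A.2. Put $q'=e^{\operatorname{tr}F(A)}q\in\mathcal P_s$. All these operators commute. With norms taken for $\nu_x$,
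$$L_x(q^2)=\mathbb E_{\nu_x}\big[e^M(q'\otimes q')\big]\ge\big(2-e^{\|M\|}\big)\|q'\|^2\ge0,$$
because $\|M\|\le C\eta\le\ln2$. $\square$

#### A.3.3 Comparison with the Gaussian marginal

Let $y=x+\mathrm ig$, where $x$ is uniform on the cube and $g$ is an independent standard Gaussian vector. For a small real symmetric matrix $J$ and $R=(I-J)^{-1}-I$, Gaussian integration in $g$ gives
$$\det(I-J)^{1/2}\,\mathbb E_xe^{x^TJx/2}=\mathbb E_ye^{y^TRy/2}.\tag{8}$$
This is therefore an identity of formal power series. The coordinates of $y$ are independent, and their moments $\mu_m$ satisfy
$$\mu_1=\mu_2=\mu_3=0,\qquad|\mu_m|\le2^m\sqrt{m!}.\tag{9}$$
Indeed, odd moments vanish, and for even $m\ge2$ we have $|\mu_m|\le(1+\|g_1\|_m)^m\le2^m(m-1)!!$. So in the expansion of the right side of (8), every index that occurs must occur at least four times.

**Lemma A.4 (Main estimate).** *Let $R(z)=\sum_{l\ge1}r_lz^l$ have real coefficients with $|r_l|\le C(\rho^3\Lambda)^l$. Put*
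$$\mathcal D=\mathbb E_y\exp\big(\tfrac12y^TR(A_L+A_R)y\big).$$
*Then $|\mathbb E[(\mathcal D-1)\Xi]|\le C\sqrt\eta\,\|\Xi\|_1$ for all $\Xi\in\mathcal P_s\otimes\mathcal P_s$.*

*Proof.* All inner products are those of $\nu$. It suffices to treat $\Xi=q\otimes r$ with $\|q\|=\|r\|=1$.

*Step 1: expansion into words.* For $I\in[n]^{2j}$ let $\mu_I=\mathbb E_y\prod_my_{I_m}$. For a tuple $w=(w_1,\dots,w_j)$ of nonempty words in $A_L,A_R$, put
$$T_w=\frac1{2^jj!}\sum_{I\in[n]^{2j}}\mu_I\,\mathbb E\Big[\prod_{e=1}^j(w_e)_{I_{2e-1}I_{2e}}(q\otimes r)\Big].$$
Then
$$\mathbb E[(\mathcal D-1)\Xi]=\sum_{j\ge1}\sum_wT_w\prod_er_{|w_e|}.$$
We will show that if $w$ has $l$ letters and $k$ runs in total, then
$$|T_w|\le(\rho^2\Lambda)^{-l}(C\eta)^{k/2}.\tag{10}$$
This suffices. There are $2\binom{l-1}{k-1}$ single words with $l$ letters and $k$ runs, and
$$\sum_{l\ge1}C\rho^l\sum_{k\ge1}2\binom{l-1}{k-1}(C\eta)^{k/2}\le C\sqrt\eta .$$
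Hence the tuples of $j$ words contribute at most $(C\sqrt\eta)^j$, and we sum over $j\ge1$.

*Step 2: separating the two factors.* The operators $A_{ij}$ have nonnegative matrices. In bounding $|T_w|$, we may therefore replace $\mu_I$ and the Hermite coefficients of $q,r$ by their absolute values.

Each of the $2j$ ends of the words belongs to a left run or a right run. Split $I=(I_L,I_R)$ accordingly, with lengths $a_L+a_R=2j$. Let $K\in[n]^{k-j}$ list the summation indices where consecutive runs meet. The summand then has the form
$$\langle X_{I_L,K}\,q,\ Y_{I_R,K}\,r\rangle.$$
Here $X_{I_L,K}$ is a product of entries of powers of $A$, one for each left run. Each coordinate of $(I_L,K)$ labels exactly one end of one left run. The same holds for $Y$ on the right.

Let $I!$ be the product of the factorials of the multiplicities of the values in $I$. By (9),
$$|\mu_I|\le4^j\sqrt{I!}\le8^j\sqrt{I_L!\,I_R!}.$$
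For $S\subseteq[n]$, let $\mathcal I_a(S)$ consist of the tuples in $[n]^a$ that contain every element of $S$ and in which any other value that occurs does so at least four times. If $\mu_I\ne0$ and $S$ is the set of values common to $I_L$ and $I_R$, then $I_L\in\mathcal I_{a_L}(S)$ and $I_R\in\mathcal I_{a_R}(S)$. Since all terms are nonnegative,
$$|T_w|\le\frac{8^j}{2^jj!}\sum_{S,K}\langle Z_{S,K},Z'_{S,K}\rangle,\qquad Z_{S,K}=\sum_{I\in\mathcal I_{a_L}(S)}\sqrt{I!}\,X_{I,K}\,q,$$
with $Z'$ defined in the same way on the right.

Suppose the left side has $k_L$ runs and $l_L$ letters. We claim that
$$\sum_{S,K}\|Z_{S,K}\|^2\le a_L!\,(\rho^2\Lambda)^{-2l_L}(C\eta)^{k_L}.\tag{11}$$
This claim, its right-hand counterpart and Cauchy–Schwarz give (10), because $\sqrt{a_L!a_R!}\le\sqrt{(2j)!}\le2^jj!$ and $j\le k$.

If $k_L=0$, the sum in (11) is $\|q\|^2=1$. If $l_L>s$, it is zero. We now drop the subscript $L$ and assume $k\ge1$ and $l\le s$. Note that $a\le2k$.

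*Step 3: a weighted Cauchy–Schwarz inequality.* Define the diagonal operators
$$\pi_i=\frac{1+N_i}{n+2s},\qquad\pi_P=\prod_{i\in P}\pi_i .$$
Since $\sum_i\pi_i\le1$, we have $\sum_{|P|=v}v!\,\pi_P\le1$ for every $v$.

For $I\in\mathcal I_a(S)$, let $P$ be its set of values outside $S$, and let $v=|P|$. There are $a!/I!$ tuples with given multiplicities, and at most $\binom a{|S|+v}$ choices of multiplicities with support $S\cup P$. Therefore
$$\sum_{I\in\mathcal I_a(S)}I!\,v!\,\pi_P\le a!\,2^a.$$
Applying Cauchy–Schwarz to each Hermite coefficient of $Z_{S,K}$ gives
$$\sum_{S,K}\|Z_{S,K}\|^2\le a!\,2^a\sum_{I,P,K}\frac1{|P|!}\big\|\pi_P^{-1/2}X_{I,K}\,q\big\|^2.\tag{12}$$
Here $I\in[n]^a$, and $P$ ranges over sets of values that each occur at least four times in $I$.

*Step 4: pairing runs.* Any $m$ elements of $P$ occupy at least $4m$ coordinates of $I$, and hence meet at least $2m$ runs. Apply Hall's theorem to two copies of each element of $P$. It assigns to each $i\in P$ two coordinates of $I$ with value $i$, in such a way that all $2v$ coordinates lie in different runs. In particular, $v\le k/2$.

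Call the first coordinate in each pair its *anchor* and the second its *follower*. Call the set of these ordered pairs of positions a *pattern*. The pattern and $I$ together determine $P$. There are at most $\binom av^2v!$ patterns with $v$ pairs, so their total weight in (12) is at most $\sum_v\binom av^2\le4^a$.

It remains to bound, for a fixed pattern, the sum
$$\Sigma=\sum_{I,K}\big\|\pi_P^{-1/2}X_{I,K}\,q\big\|^2 .$$
We keep only the constraints that the anchors have distinct values, which form $P$, and that each follower has the value of its anchor.

*Step 5: summing over a pattern.* Write $X=X''X'$. Here $X''$ is the product of the $v$ runs containing followers, and $X'$ is the product of the other $k-v$ runs. Let their total lengths be $l''$ and $l'$. Fix the indices of $X'$. This fixes $P$ and all followers, and leaves one free index in each run of $X''$. Put $u=X'q$.

Suppose $X''h_\beta$ has a nonzero coefficient at $h_{\beta'}$. The vertex degrees drop by amounts $\Delta_i\ge0$ with $\sum_i\Delta_i\le2l$. Since $1+\Delta\le C\rho^{-\Delta}$,
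$$\frac{\pi_P(\beta)}{\pi_P(\beta')}\le\prod_{i\in P}(1+\Delta_i)\le C^v\rho^{-2l}.$$
All coefficients are nonnegative, so with $u'=\pi_P^{-1/2}u$,
$$\|\pi_P^{-1/2}X''u\|^2\le C^v\rho^{-2l}\|X''u'\|^2 .$$

The entries of $A$ commute. In each run of $X''$ we may therefore apply the letter next to the follower first, and bound the remaining letters by $\|A\|\le\rho^{-1}$. Summing over the free indices gives
$$\sum\|X''u'\|^2\le\rho^{-2l''}\sum_{m\in[n]^P}\Big\|\prod_{i\in P}A_{im_i}u'\Big\|^2\le\rho^{-2l''}\Big\langle u',\prod_{i\in P}\frac{N_i}n\,u'\Big\rangle\le2^v\rho^{-2l''}\|u\|^2 .$$
For the middle inequality, both quadratic forms are diagonal in the Hermite basis. On a basis vector the inequality follows from (3), since removing edges only lowers degrees. The last inequality uses $N_i/n\le2\pi_i$.

Finally we sum over the indices of $X'$. By (4) and Lemma A.1(i), $\sum\|X'q\|^2\le\rho^{-2l'}\epsilon^{2(k-v)}$. The integer $k-v$ is at least $k/2$, and so at least $1$. Thus (5) gives
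$$\Sigma\le C^v\rho^{-4l}\epsilon^{2(k-v)}\le C^k(\rho^2\Lambda)^{-2l}\eta^k.$$
Inserting this in (12) and using $a\le2k$ proves (11). $\square$

**Proof of Theorem 2.2(a).** Let $\zeta$ be distributed according to the $(s+1)$-point Gauss–Hermite quadrature rule. This is the spectral measure, at the first basis vector, of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt s$. Thus $\zeta$ is symmetric and $|\zeta|\le2\sqrt s$.

The untruncated matrix has nonnegative entries and gives the standard Gaussian. So the moments of $\zeta$ are at most the Gaussian moments, with equality through order $2s$. In particular $\mathbb E_\zeta e^{|\zeta|}\le2e^{1/2}<4$.

Put $Q_\zeta(z)=Q(z)-\sqrt{2\theta/n}\,\zeta z$ and $J_\zeta=I-Q_\zeta(A)$. On $\mathcal P_{2s}$, the exponential in (6) equals $\mathbb E_\zeta e^{x^TJ_\zeta x/2}$. By (8),
$$\mathbb E_xL_x(q^2)=\mathbb E_\zeta\,\mathbb E\Big[\mathcal D_\zeta\,e^{\operatorname{tr}F_\zeta(A_L+A_R)}(q\otimes q)\Big].$$
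Here $F_\zeta=\frac12\log(Q/Q_\zeta)$, and $\mathcal D_\zeta$ is the operator of Lemma A.4 for $R=1/Q_\zeta-1$.

On $\mathbb D$ we have
$$|Q_\zeta/Q-1|\le C|\zeta|/\sqrt n\le C\eta\le\tfrac12.$$
Hence $|R|\le C$ there, and Cauchy's estimate verifies the hypothesis of Lemma A.4. Also $|F_\zeta|\le C|\zeta|/\sqrt n$, so Lemma A.2 gives $\|\operatorname{tr}F_\zeta(A_L+A_R)\|\le C\eta|\zeta|$. Therefore
$$\mathbb E_xL_x(q^2)\le(1+C\sqrt\eta)\,\mathbb E_\zeta e^{C\eta|\zeta|}\,\mathbb Eq^2\le(1+C\sqrt\eta)\,\mathbb Eq^2,$$
where the last step uses Jensen's inequality and enlarges $C$.

Together with Lemma A.3 and (7), this allows us to apply Proposition 2.1:
$$V_n(s_x,s)\ge\frac{\rho^4(1-1/n)}{1+C\sqrt\eta}\;2\cosh\frac{\ln\big(\eta^2n/(2s)\big)}{2s}.$$
Note that $1/n\le\eta^2$. Choose $\rho$ close to $1$, then choose $\eta$ small, and put $\gamma_\delta=\eta^2/2$. $\square$

#### A.3.4 The Chebyshev certificate

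**Proof of Theorem 2.2(b).** Let $T_s$ be the Chebyshev polynomial of the first kind. In this proof, set
$$b=2(1+\delta),\qquad\tau=b\cosh\frac{\ln n}{2s},\qquad\phi(z)=\frac{\tau}{2s}\,\frac{T_s(z/b)^2}{T_s(\tau/b)^2}.$$
The zeros of $T_s$ are symmetric and lie in $(-1,1)$, so $T_s(z)/z^s$ is nondecreasing for $z\ge1$. For $z\ge\tau$ it follows that
$$\phi(z)\ge\frac\tau{2s}(z/\tau)^{2s}\ge z-\tau.$$
Hence $\tau+\phi(z)-z$ is nonnegative on $\mathbb R$, and is a sum of squares of polynomials of degree at most $s$.

Put $u=\tau+\operatorname{tr}\phi(G)$ and $\hat x=x/\sqrt n$. Since $|\hat x|=1$,
$$u-H_x=\hat x^T\big(\tau I+\phi(G)-G\big)\hat x+\big(|\hat x|^2\operatorname{tr}\phi(G)-\hat x^T\phi(G)\hat x\big).$$
The first term is a sum of squares of polynomials of degree $1$ in $x$ and at most $s$ in $\omega$. So is the second, by Lagrange's identity applied to $\hat x$ and each row of $T_s(G/b)$. Thus $u$ is feasible for $V_n(1,s)$.

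We use the standard bound $\nu(\|G\|\ge2+z)\le2e^{-nz^2/4}$ for $z\ge0$ [23]. We have $|T_s(z/b)|\le1$ for $|z|\le b$, and $|T_s(z/b)|\le|z|^s$ otherwise. For large $n$, uniformly in $s\le\ln^2n$, this gives
$$\mathbb E\operatorname{tr}T_s(G/b)^2\le n\big(1+\mathbb E[\|G\|^{2s};\ \|G\|>b]\big)\le2n .$$
Since $T_s(\tau/b)^2=\cosh^2(\frac12\ln n)\ge n/4$, we obtain $\mathbb Eu\le\tau(1+4/s)$. $\square$

#### A.3.5 The certificate at linear degree

**Proof of Theorem 2.3.** Assume $\delta<1$. Each $\ell_x=\sqrt{n/2}\,H_x$ is a linear form in $\omega$ of variance one. Let $M=\mathbb E\max_x\ell_x$, so that $0\le M\le\sqrt{2n\ln2}$. Put $\tau_i=M+i\delta\sqrt n$ for $i=1,2,3$. Then $\tau_2/\tau_3\le1-\delta/5$.

By Gaussian concentration and the symmetry $\omega\mapsto-\omega$, the event $E=\{\max_x|\ell_x|\le\tau_1\}$ satisfies $\nu(E^c)\le2e^{-\delta^2n/2}$.

Set $m=\lceil5/\delta\rceil n$, and define $\sigma\in(0,1)$ by $2m(1-\sigma^2)=\delta^2n$. Note that $\sigma$ depends only on $\delta$. The Ornstein–Uhlenbeck operator
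$$U_\sigma p(\omega)=\mathbb E_{\omega'}\,p\big(\sigma\omega+\sqrt{1-\sigma^2}\,\omega'\big)$$
is self-adjoint and multiplies Hermite components of degree $a$ by $\sigma^a$. Let $\psi_0=U_\sigma1_E$, and let $\psi$ be its orthogonal projection onto $\mathcal P_k$. Then $\|1-\psi\|^2\le\nu(E^c)$.

Since $0\le\psi_0\le1$, Minkowski's inequality gives
$$\|\ell_x^m\psi_0\|^2\le\mathbb E\big[1_E\,U_\sigma\ell_x^{2m}\big]\le\big(\tau_1+\sqrt{2m(1-\sigma^2)}\big)^{2m}=\tau_2^{2m}\le e^{-2n}\tau_3^{2m}.$$
Multiplication by $\ell_x$ has norm at most $2\sqrt{a+1}$ on $\mathcal P_a$, by the Hermite recurrence. Hence
$$\tau_3^{-m}\|\ell_x^m(\psi_0-\psi)\|\le\sum_{a>k}\sigma^a\Big(\frac{4(a+m)}{\delta^2n}\Big)^{m/2}\le\sum_{a>k}\sigma^{a/2}\le e^{-n},$$
provided $k=K'n$ with $K'$ large enough in terms of $\delta$.

Let $B=2\sqrt{2m}$, so that $\mathbb E(\ell_x/B)^{2m}\le4^{-m}$. Define
$$u=\tau_3+2B(1-\psi)^2+B\sum_x\Big(2\psi^2(\ell_x/\tau_3)^{2m}+(\ell_x/B)^{2m}\Big).$$
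The estimates above give
$$\mathbb Eu\le\tau_3+4Be^{-\delta^2n/2}+B\,2^n\big(8e^{-2n}+4^{-m}\big)=\tau_3+o(1).$$

To check feasibility, consider
$$\Phi(z,y)=\tau_3-z+2B\big((1-y)^2+y^2(z/\tau_3)^{2m}\big)+B(z/B)^{2m}.$$
This polynomial is clearly nonnegative if $z\le\tau_3$ or $z\ge B$. For $\tau_3\le z\le B$ it is nonnegative because $(1-y)^2+y^2\ge\frac12$.

A nonnegative polynomial in two real variables that is at most quadratic in one of them is a sum of squares [24]. Here the polynomials being squared have degree at most $1$ in $y$ and at most $m$ in $z$. Now $u-\ell_x$ equals $\Phi(\ell_x,\psi)$ plus the squares belonging to the other configurations. It is therefore a sum of squares from $\mathcal P_{k+m}$.

We combine these certificates using the indicator functions of the points of the cube, which have degree $n$ and equal their own squares. After multiplying by $\sqrt{2/n}$, we obtain
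$$V_n(n,k+m)\le V_n^*+3\sqrt2\,\delta+o(1).$$
Replacing $\delta$ by $\delta/5$ completes the proof. $\square$
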